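# Clique Inequalities for Hyperassignments with Few Hyperarcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer and Heismann showed that the configuration formulation of the hypergraph assignment problem implies all clique inequalities. For $m$ hyperarcs, at most $k$ of which can be pairwise disjoint, it has size $O(m^k)$. We prove that for fixed $k$ and large $m$ this exponent is optimal up to a constant factor: there are partitioned hypergraphs with part size $O_k(\log m)$ for which every linear relaxation implying all clique inequalities has size $m^{\Omega(k)}$. The usual lower bound method, counting the cuts needed to separate cliques from solutions, cannot show this. We prove that in the same regime the worst-case number of such cuts is $m^{\Theta(\sqrt k)}$. Both results also hold for cliques and stable sets in $m$-vertex graphs with stability number at most $k$.

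## 1 Hypergraph and Formulation Terminology

**Definition 1.1.** A *directed hypergraph* $D=(V,W,A)$ has disjoint vertex sets $V,W$ of equal size. Its *hyperarcs* $a\in A$ are nonempty subsets of $V\cup W$ with $|a\cap V|=|a\cap W|$. It is *partitioned* with *maximum part size* $d$ if $V$ and $W$ are divided into parts of size at most $d$ and each hyperarc meets only one part on each side. A *hyperassignment* is a partition of $V\cup W$ into hyperarcs.

**Definition 1.2.** For a part $P$, let $\delta(P)$ consist of the hyperarcs meeting $P$. A *configuration* is a set of pairwise disjoint hyperarcs of $\delta(P)$ covering $P$. The *packing number* of $D$ is the largest number of pairwise disjoint hyperarcs. A *clique* is a set $Q$ of pairwise intersecting hyperarcs, and its *clique inequality* is $\sum_{a\in Q}x_a\le1$.

**Definition 1.3.** A *relaxation* is a linear system in $x\in\mathbb R^A$ and any auxiliary variables such that the incidence vector of every hyperassignment extends to a solution. Its *size* is its number of inequalities; equations are free. It implies the clique inequalities *up to* $\varepsilon$ if all its solutions satisfy $\sum_{a\in Q}x_a\le1+\varepsilon$ for every clique $Q$.

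A *separator* is a family of sets $U\subseteq A$, called *cuts*, such that for every clique $Q$ and hyperassignment $H$ with $Q\cap H=\emptyset$, some cut contains $H$ and avoids $Q$.

For graphs we use the same terms, with vertices and stable sets in place of hyperarcs and hyperassignments. Logarithms are binary.

**Problem 1.4.** For partitioned hypergraphs with $m$ hyperarcs and packing number at most $k$, determine the worst-case size of a smallest relaxation implying all clique inequalities, and of a smallest separator.

The formulation (HAP_ext) of Borndörfer and Heismann has a variable for every configuration and implies all clique inequalities [BH, Theorem 3.6]. Its size is $O(m^k)$. The problem asks whether the clique inequalities can be obtained much more cheaply than by this enumeration. For fixed $k$ and large $m$, we show that the two answers are $m^{\Theta(k)}$ (Theorem 4.8) and $m^{\Theta(\sqrt k)}$ (Theorems 3.1 and 3.2). The constants in our exponents are small, so the lower bounds are informative only for large $k$.

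For graphs of unrestricted stability number, both answers are $m^{\Theta(\log m)}$. The upper bound is due to Yannakakis [Yan91]. The first superpolynomial lower bound is in [Göö15], a nearly tight one in [BBG+21], and the tight one in [Pab26]. These are bounds on separators, obtained from unambiguous DNFs. The evident bound on the stability number in such a construction is the number of terms, which in [Pab26] is exponential in the exponent obtained. By Theorem 3.1, no separator bound can give an exponent beyond $\lceil\sqrt k\rceil$.

For stability number $k$, Gajarský, Hliněný and Tiwary [GHT15] proved a lower bound of $m^{\Omega(\sqrt k)}$ for exact formulations of the stable set polytope. Theorem 4.8 has a linear exponent and requires only the clique inequalities. In the other direction, Aprile and Faenza [AF18] give relaxations of size $O(m^t)$ implying the clique inequalities of graphs without an induced $K_{1,t}$. Graphs of stability number below $t$ are of this kind, so that exponent is also optimal up to a constant factor.

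## 2 Structural Results

We use the following form of Yannakakis' factorization argument [Yan91].

**Lemma 2.1.** *If a relaxation of size $N-1$ implies the clique inequalities up to $\varepsilon$, then there are nonnegative functions $f_l,g_l$ with*
$$1+\varepsilon-|Q\cap H|=\sum_{l=1}^N f_l(Q)g_l(H)$$
*for all cliques $Q$ and hyperassignments $H$. The same holds for graphs.*

*Proof.* By Farkas' lemma, on the solution set the function $1+\varepsilon-\sum_{a\in Q}x_a$ is a nonnegative combination of the constant $1$ and the slacks of the inequalities. Evaluate this identity at one fixed extension of each $H$. ∎

Hard instances need parts of at least logarithmic size, because the configurations can be generated by a standard dynamic program.

**Lemma 2.2.** *For $m$ hyperarcs and maximum part size $d$, a relaxation of size at most $4^{d+1}m$ implies all clique inequalities.*

*Proof.* For each part $P$, list $\delta(P)$ grouped by the opposite part. Accept or reject the hyperarcs in turn, remembering the covered vertices of $P$ and of the current opposite part. This gives an acyclic network with at most $2\cdot4^d|\delta(P)|$ arcs whose source–sink paths are the configurations of $P$. Require $(x_a)_{a\in\delta(P)}$ to be the image of a unit flow. Every clique lies in some $\delta(P)$ [BH, Lemma 3.5] and meets each configuration at most once. Finally, $\sum_P|\delta(P)|=2m$. ∎

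Both lower bounds will be proved for graphs of the following type.

**Definition 2.3.** Let $Y$ be a finite set, $Z$ a finite abelian group, and $\Phi:Y\times Y\to Z$. The graph $G(k,s,\Phi)$ has vertex set $[k]\times Y^s$. Distinct vertices $(i,v),(j,v')$ are nonadjacent exactly if $i\ne j$ and
$$\sum_{l=1}^s\Phi(v^l,v'^l)=\sum_{l=1}^s\Phi(v'^l,v^l)=0.$$

Its stability number is at most $k$. To pass to hyperassignments, we must cover everything that a stable set leaves unused by only a few further hyperarcs.

**Theorem 2.4.** *Let $k\ge2$ divide $s$, and let $|Z|^{100k}\le|Y|$. There is a partitioned hypergraph with at most $2k|Y|^{1.01s}$ hyperarcs, packing number at most $2k$, and maximum part size at most $2k+k^2s|Y|$ with the following property. To every clique $Q$ and every stable set $S$ of size $k$ in $G(k,s,\Phi)$ correspond a clique $\widehat Q$ and a hyperassignment $H(S)$ such that*
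$$|\widehat Q\cap H(S)|=|Q\cap S|.$$

*Proof.* We construct a set system. Taking two copies of its ground set as $V$ and $W$, each a single part, and doubling every set gives the hypergraph.

The ground set consists of tags $1,\dots,2k$ and all $(l,i,j,y)$ with $l\in[s]$, distinct $i,j\in[k]$, and $y\in Y$. For a stable set $S=\{(i,v_i):i\in[k]\}$, let $a_i(S)$ contain the tag $i$ and, for all $l$ and $j\neq i$,

- the element $(l,j,i,v_i^l)$;
- the elements $(l,i,j,y)$ with $\Phi(v_i^l,y)\ne\Phi(v_i^l,v_j^l)$.

These $k$ sets are pairwise disjoint. Let $a_{k+i}(S)$ contain the tag $k+i$ and all elements with $l\equiv i\pmod k$ that they leave uncovered. Then $H(S)=\{a_1(S),\dots,a_{2k}(S)\}$ partitions the ground set. Our set system is the union of all $H(S)$. The tags bound its packing number by $2k$.

For $i\le k$, the set $a_i(S)$ is determined by $v_i$ and $(k-1)s$ values of $\Phi$. This leaves at most $|Y|^{1.01s}$ possibilities. The set $a_{k+i}(S)$ is determined by the $s$ symbols $v_j^l$ with $j\in[k]$ and $l\equiv i\pmod k$. The bound on the number of hyperarcs follows.

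Let $\widehat Q$ consist of all $a_i(S)$ with $i\le k$ and $(i,v_i)\in Q$. Since $a_i(S)$ determines $(i,v_i)$, the intersection sizes agree. Suppose that members $a_i(S)$ and $a_j(S')$ of $\widehat Q$ are disjoint. Then $i\ne j$, and $(l,i,j,v_j'^{\,l})\notin a_i(S)$ gives $\Phi(v_i^l,v_j'^{\,l})=\Phi(v_i^l,v_j^l)$ for every $l$. These values sum to zero. The same holds with the roles exchanged, so $(i,v_i)$ and $(j,v'_j)$ are nonadjacent, a contradiction. ∎

## 3 Cliques and Separators

The upper bound uses cuts defined by the neighborhoods of a few vertices, as in [BLT14]. It applies to hypergraphs through the intersection graph of their hyperarcs.

**Theorem 3.1.** *A graph with $m$ vertices and stability number at most $k$ has a separator with at most $2(m+1)^{\lceil\sqrt k\rceil}$ cuts.*

*Proof.* Put $t=\lceil\sqrt k\rceil$. For each set $T$ of at most $t$ vertices take two cuts: the vertices without a neighbor in $T$, and the vertices that are distinct from and nonadjacent to some member of $T$.

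Let the clique $Q$ and the stable set $S$ be disjoint. Divide $S$ into at most $t$ groups of size at most $t$. If some group contains a neighbor of every vertex of $Q$, use its first cut. Otherwise choose for each group a vertex of $Q$ without a neighbor in it, and use the second cut of the chosen vertices. ∎

In the matching example, two members of a clique can be adjacent for two different reasons. A cut can rule out the first reason for only a few indices, and the second reason then takes over for those indices.

**Theorem 3.2.** *Fix $t\ge1$ and let $m$ be sufficiently large. Every separator has at least $m^{t/5}$ cuts in*

1. *some graph with at most $m$ vertices and stability number at most $3t^2$, and*
2. *some partitioned hypergraph with at most $m$ hyperarcs, packing number at most $6t^2$, and maximum part size $O_t(\log m)$.*

*Proof.* Put $k=3t^2$ and $q=2^h$, where $h$ is large. Implicit constants depend only on $t$. The vertices are the tuples $(i,w,x,p)$ with
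$$i\in[k],\qquad w,x\in\mathbb F_2^{th},\qquad p=(p^1,\dots,p^t)\in(\mathbb F_2^{2h})^t.$$
Distinct vertices $(i,w,x,p)$ and $(j,w',x',p')$ are adjacent if $i=j$ or if one of $\langle x,w'\rangle$, $\langle x',w\rangle$, $\langle p^a,p'^b\rangle$ with $a,b\in[t]$ equals $1$.

*A random pair.* Let $\Sigma=\mathbb F_2^{2h}\setminus\{0\}$. Choose $w_i,x_i\in\mathbb F_2^{th}$ and $p_i\in\Sigma^t$ independently and uniformly, and put $S=\{(i,w_i,x_i,p_i):i\in[k]\}$. Independently, for each $i<j$ choose a uniform ordered basis $e_1,\dots,e_{2h}$ of $\mathbb F_2^{2h}$, with dual basis $e_1^*,\dots,e_{2h}^*$, and put
$$\Lambda_{ij}=e_1+\operatorname{span}(e_2,\dots,e_h),\qquad \Lambda_{ji}=e_1^*+\operatorname{span}(e_{h+1}^*,\dots,e_{2h-1}^*).$$
Both sets have $q/2$ elements, and every inner product between them is $1$. Hence
$$Q=\{(i,w_i,x,p):\text{for every }j\ne i,\ \langle x,w_j\rangle=1\text{ or some }p^a\in\Lambda_{ij}\}$$
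is a clique.

Stability of $S$ amounts to at most $k^2(1+t^2)$ orthogonality conditions. When the vectors are exposed one by one, these are homogeneous linear conditions. So $S$ is stable with probability at least $2^{-k^2(1+t^2)}-O(q^{-2})$, where the error accounts for excluding zero from $\Sigma$. A stable $S$ meets $Q$ only if some $p_i^a\in\Lambda_{ij}$, which has probability $O(1/q)$. Thus $S$ is stable and disjoint from $Q$ with probability $\Omega(1)$. We claim that every fixed cut $U$ satisfies
$$\Pr[S\subseteq U,\ Q\cap U=\emptyset]=O(q^{-t^2}).\tag{1}$$

Put $\theta=q^{-1/3}$ and define
$$\Pi_i(w,x)=\{p\in\Sigma^t:(i,w,x,p)\in U\},\qquad X_i(w)=\{x:|\Pi_i(w,x)|\ge\theta|\Sigma|^t\}.$$
Call $i$ *rich* if $|X_i(w_i)|\ge\theta q^t$. The events that $i$ is not rich and $(i,w_i,x_i,p_i)\in U$ are independent, and each has probability at most $2\theta$.

*Choosing $x$.* For a rich $i$, start with $X=X_i(w_i)$ and expose the vectors $w_j$, $j\ne i$, in turn. If at least a quarter of $X$ satisfies $\langle x,w_j\rangle=1$, replace $X$ by that subset. Otherwise call $j$ a *failure*.

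The average of $(-1)^{\langle x,w_j\rangle}$ over $X$ has second moment $1/|X|$, and it exceeds $1/2$ at a failure. Since $|X|\ge4^{-k}\theta q^t$, each failure has conditional probability $O(q^{1/3-t})$. Therefore, outside an event of probability $O(q^{-(t-1/3)(t+1)})=O(q^{-t^2})$, every rich $i$ has at most $t$ failures. In that case choose $x_i^*$ in the final set $X$, and a $t$-element set $T_i\subseteq[k]\setminus\{i\}$ containing the failures. These choices depend only on $w_1,\dots,w_k$.

*Choosing $p$.* Condition on such an $S$. If $Q$ avoids $U$, then for every rich $i$ we have the event
$$\mathcal E_i:\qquad \Pi_i(w_i,x_i^*)\cap\prod_{j\in T_i}\Lambda_{ij}=\emptyset.$$
The general linear group is doubly transitive on $\Sigma$. So two independent uniform points of the random set $\Lambda_{ij}$ coincide with probability $2/q$, and otherwise form a uniform pair of distinct points of $\Sigma$. The corresponding Markov operator has all nontrivial eigenvalues in $[0,2/q]$, and so does its $t$-th tensor power.

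If $\Pi_i(w_i,x_i^*)$ has density $\zeta\ge\theta$, its density within $\prod_{j\in T_i}\Lambda_{ij}$ therefore has mean $\zeta$ and variance at most $2\zeta/q$. Chebyshev's inequality gives $\Pr[\mathcal E_i]\le2/(q\theta)=2\theta^2$.

We now use Finner's inequality [Fin92]: if events are determined by independent variables and each variable affects at most two events, then the probability of their intersection is at most the square root of the product of their probabilities. The basis chosen for $i<j$ affects only $\mathcal E_i$ and $\mathcal E_j$. With $r$ rich indices, all their events thus occur with probability at most $(2\theta)^r$. Summing over the possible sets of rich indices bounds the left side of (1) by
$$O(q^{-t^2})+2^k(2\theta)^k=O(q^{-t^2}).$$
Consequently $\Omega(q^{t^2})$ cuts are needed, even for the stable sets of size $k$.

*The parameters.* Put $\ell=50kt$ and $h=\ell s$, with $k$ dividing $s$. Splitting every vector into $s$ equal blocks writes our graph as $G(k,s,\Phi)$ with $|Y|=2^{4\ell t}$ and $Z=\mathbb F_2^{1+t^2}$. Theorem 2.4 applies. Choose the largest such $s$ with $2kq^{4.04t}\le m$. Then $m=O(q^{4.04t})$, so the bound exceeds $m^{t/5}$ for large $m$. A separator of the hypergraph gives one for the stable sets of size $k$ by replacing each cut $U$ with $\bigcup\{S:H(S)\subseteq U\}$. ∎

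## 4 Clique Inequalities and the Size of Extended Formulations

Fix $k\ge3$. We construct cliques and stable sets which together determine a tournament on $[k]$, and which intersect exactly if that tournament has a *winner*, that is, a vertex without an entering arc. Up to reversal this is the sink function of [CMS20]. We first build a signed functional on tournaments, in the spirit of Nullstellensatz designs [Bus98]. It will nearly vanish on every short nonnegative factorization.

Put $c=\binom k2$. Encode a tournament by $z\in\{0,1\}^c$, where $z_{ij}=1$ for $i<j$ means that the arc goes from $i$ to $j$. We identify a graph $\Gamma$ on $[k]$ with its edge set and write $\nu(\Gamma)$ for its matching number. For a real function $F$ on tournaments, put
$$\widehat F(\Gamma)=\sum_zF(z)(-1)^{\sum_{ij\in\Gamma}z_{ij}},\qquad \operatorname{win}(F)=\sum_{z\text{ has a winner}}F(z).$$
For an orientation $O$ of $\Gamma$, let $[O]$ be the indicator of the tournaments containing $O$.

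For $X\subseteq[k]$, let $N(X)$ be the set of all vertices with a neighbor in $X$. The function $\sigma(X)=|X|-|N(X)|$ is supermodular. The set $X^\circ=X\setminus N(X)$ is stable, and $N(X^\circ)\subseteq N(X)\setminus X$ gives
$$\sigma(X^\circ)\ge\sigma(X).\tag{2}$$

**Definition 4.1.** A *witness* for $\Gamma$ is a stable set $J$ of nonisolated vertices with $\sigma(J)>0$. An orientation *serves* $J$ if every vertex of $J$ has an entering arc. It is *deficient* if it serves some witness.

**Lemma 4.2.** *There is a linear functional $\varphi$ with $\varphi(1)=1$, with $\varphi([O])=0$ for every deficient orientation $O$, and with $|\varphi(F)|\le k^{k^2}\|F\|_\infty$ for all $F$.*

*Proof.* If $\Gamma$ has a witness, then by (2) some witness $J_\Gamma$ maximizes $\sigma$ over all sets of nonisolated vertices. Choose an orientation $O_\Gamma$ serving it. For all other graphs choose $O_\Gamma$ arbitrarily. The polynomial $[O_\Gamma]$ has leading term $\pm\prod_{ij\in\Gamma}z_{ij}$, so these functions form a basis. Set $\varphi(1)=1$ and $\varphi([O_\Gamma])=0$ for $\Gamma\ne\emptyset$.

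We prove the vanishing property by induction on $|\Gamma|$. If $O$ and $O'$ differ only on the edge $e$, then
$$[O]+[O']=[O-e].\tag{3}$$
If both serve a witness $J$, then so does $O-e$, and $J$ remains a witness. By induction, $\varphi([O])=-\varphi([O'])$. The orientations serving $J$ are connected under single reversals: first direct all edges meeting $J$ into $J$, then change the other edges freely. Hence $|\varphi([O])|$ has a common value $\gamma(J)$ on them.

Two witnesses with stable union are served by a common orientation, so they have the same value. For a witness $J$, put $J'=(J\cup J_\Gamma)^\circ$. Then
$$\sigma(J')\ge\sigma(J)+\sigma(J_\Gamma)-\sigma(J\cap J_\Gamma)\ge\sigma(J)>0.$$
Both $J\cup J'$ and $J'\cup J_\Gamma$ are stable. Thus $\gamma(J)=\gamma(J')=\gamma(J_\Gamma)=0$.

Every orientation $O$ of $\Gamma$ is at most $|\Gamma|$ reversals from $O_\Gamma$. Induction with (3) gives $|\varphi([O])|\le|\Gamma|!$. The norm of $\varphi$ is therefore at most $2^cc!\le k^{k^2}$. ∎

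**Lemma 4.3.** *Let $F\ge0$ and $\nu(\Gamma)<k/3$. If $|\widehat F(\Gamma')|\le\xi$ for all $\Gamma'\not\subseteq\Gamma$, then*
$$|\varphi(F)|\le k^{k^2}\bigl(2\xi+\operatorname{win}(F)\bigr).$$

*Proof.* If $\sigma\le0$ everywhere, Hall's theorem gives a permutation mapping every vertex to a neighbor. Its cycles contain a matching with at least $k/3$ edges. So by (2) there is a stable set with $\sigma>0$. Consequently every orientation of $\Gamma$ in which all $k$ vertices have entering arcs is deficient.

Let $F'$ be the part of the Fourier expansion of $F$ on subgraphs of $\Gamma$. Then $\|F-F'\|_\infty\le\xi$, and $F'=\sum_Ob_O[O]$, summed over the orientations of $\Gamma$. A nondeficient $O$ extends to a tournament with a winner, so $|b_O|\le\xi+\operatorname{win}(F)$. The functions $[O]$ have disjoint supports, and Lemma 4.2 gives the claim. ∎

We now define the graph. Let $q=2^{k^2}$, so that $k^{k^2}\le q^k$. Write $\mathbb F=\mathbb F_q$, let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, and put $\psi(x)=(-1)^{\operatorname{Tr}x}$. For $n\ge50k^2$, give $E=\mathbb F^{2n}$ a nondegenerate alternating form $\omega$. It is symmetric because the characteristic is two. Put $M=|E|$.

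The graph $G$ has vertex set $[k]\times E$. Distinct vertices $(i,x),(j,y)$ are adjacent if $i=j$ or $\omega(x,y)\ne0$. Its stable sets of size $k$ are the sets $S(v)=\{(i,v_i):i\in[k]\}$ for *isotropic* tuples $v\in E^k$, meaning that all $\omega(v_i,v_j)$ vanish.

Choose $\beta_{ij}\in\mathbb F$ for $i<j$. Let $C_\Gamma$ be the upper triangular matrix with entry $\beta_{ij}$ for $ij\in\Gamma$ and zeros elsewhere. As with Tutte's matrix [Tut47], we can arrange that
$$\operatorname{rank}(C_\Gamma+C_\Gamma^T)\ge2\nu(\Gamma)\quad\text{for all }\Gamma.\tag{4}$$
Indeed, the principal minor on the vertices of a maximum matching is a nonzero polynomial in $\beta$. The product of these minors over all $\Gamma$ has degree at most $k2^c<q$, so it does not vanish everywhere. In particular, (4) forces all $\beta_{ij}\neq0$.

**Definition 4.4.** A *label* is a pair $\alpha=(L,u)$, where $u\in E^k$ and $L=L^\perp$ is a Lagrangian subspace of $E$. The set $Q_\alpha$ consists of all $(i,x)$ with $x\in u_i+L$ and
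$$\operatorname{Tr}(\beta_{ij}\omega(x,u_j))=1\ \ (j>i),\qquad \operatorname{Tr}(\beta_{ji}\omega(u_j,x+u_i))=0\ \ (j<i).$$
A tuple $v$ *fits* $\alpha$ if $v\in u+L^k$. The tournament $z(v,u)$ has $z_{ij}=\operatorname{Tr}(\beta_{ij}\omega(v_i,u_j))$.

For $x\in u_i+L$ and $y\in u_j+L$, expanding $\omega(x+u_i,y+u_j)=0$ gives
$$\omega(x,y)=\omega(x,u_j)+\omega(u_i,y+u_j).$$
If $i<j$ and both vertices lie in $Q_\alpha$, this yields $\operatorname{Tr}(\beta_{ij}\omega(x,y))=1$. So $Q_\alpha$ is a clique. For an isotropic $v$ fitting $\alpha$, the same identity shows that
$$(i,v_i)\in Q_\alpha\iff i\text{ is the winner of }z(v,u).\tag{5}$$

Expectations are uniform unless stated otherwise. For $g:E^k\to\mathbb R_{\ge0}$, define
$$F_{g,\alpha}(z)=M^{k/2}\,\mathbb E_v\bigl[g(v)\mathbf 1\{v\text{ fits }\alpha,\ z(v,u)=z\}\bigr].$$
Since $|L|=M^{1/2}$, we have $\mathbb E_\alpha\widehat F_{g,\alpha}(\emptyset)=\mathbb Eg$.

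We regard tuples of vectors as linear maps into $E$. The next definition and lemma adapt the dense decompositions of [GLM+16, KMR17] from coordinates to subspaces.

**Definition 4.5.** Let $R$ be a subspace of the domain of a random linear map $v$. Then $v$ is *$R$-dense* if $v|_R$ is constant and
$$\Pr[v|_{R'}=\lambda]\le M^{-\frac34\dim((R'+R)/R)}$$
for every subspace $R'$ and linear map $\lambda:R'\to E$. A nonzero function $g\ge0$ is $R$-dense if the distribution proportional to it is.

Concatenating independent $R_1$-dense and $R_2$-dense maps gives an $(R_1\oplus R_2)$-dense map. To check this, we may assume $R'\supseteq R_1\oplus R_2$. Prescribing the values on $R'$ prescribes the first map on the intersection of $R'$ with the first summand. Given the first map, it prescribes the second on the projection of $R'$ to the second summand. These two dimensions add up to $\dim R'$.

**Lemma 4.6.** *Every $g:E^k\to[0,1]$ is the sum of a nonnegative remainder of mean less than $M^{-k/96}$ and finitely many pieces, each $R$-dense for some $R$ with $\dim R\le k/24$.*

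*Proof.* Suppose $\mathbb Eg\ge M^{-k/96}$, and sample $v$ proportionally to $g$. Choose a maximal subspace $R$ for which some $\lambda$ satisfies $\Pr[v|_R=\lambda]\ge M^{-3\dim R/4}$. The zero subspace qualifies. This probability is at most $M^{k/96-\dim R}$, so $\dim R\le k/24$. By maximality, $g\mathbf 1\{v|_R=\lambda\}$ is $R$-dense. Subtract this piece and repeat. The support shrinks at each step. ∎

The central estimate shows that a dense function rarely has large Fourier coefficients which together contain a large matching.

**Lemma 4.7.** *Let $g$ be $R$-dense with $\mathbb Eg=1$ and $r=\dim R$. Let $\Gamma_1,\dots,\Gamma_p$ be graphs, where $1\le p\le k+1$. Let $\Gamma$ be the symmetric difference of the $\Gamma_a$ with $a$ in some set $I\subseteq[p]$. Then*
$$\Bigl|\mathbb E_\alpha\prod_{a=1}^p\widehat F_{g,\alpha}(\Gamma_a)\Bigr|\le q^{8k^4}M^{(p-1)r/2-(\nu(\Gamma)-r)/12}.$$

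*Proof.* Choose $u$ uniformly and $v^1,\dots,v^p$ proportionally to $g$, all independently. Their concatenation is a map $w:\mathcal W\to E$, where $\mathcal W=(\mathbb F^k)^{p+1}$ and block $0$ belongs to $u$. It is $\mathcal R$-dense for $\mathcal R=0\oplus R^p$. Put
$$\mathcal W_0=\Bigl\{(x_0,\dots,x_p):\sum_ax_a=0\Bigr\},\qquad b=q^{(pk)^2}.$$
The space $\mathcal W_0$ has dimension $pk$, so it has at most $b$ subspaces. The Möbius function of its subspace lattice has absolute value at most $b$.

All $v^a$ fit $(L,u)$ exactly if $w(\mathcal W_0)\subseteq L$. A symplectic space of dimension $2n$ has $\prod_{i=1}^n(q^i+1)$ Lagrangians. Hence a uniform Lagrangian contains a given isotropic $j$-space with probability
$$\prod_{i=0}^{j-1}(q^{n-i}+1)^{-1}\le q^{j^2}M^{-j/2}.$$
Averaging over $L$ first, we bound the required quantity by
$$\sum_{K\subseteq\mathcal W_0}b\,M^{\dim K/2}|\theta_K|,\tag{6}$$
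where
$$\theta_K=\mathbb E\Bigl[\mathbf 1\{\ker w\cap\mathcal W_0=K\}\,\mathbf 1\{w(\mathcal W_0)\text{ isotropic}\}\,\psi\Bigl(\sum_{a,i,j}(C_{\Gamma_a})_{ij}\,\omega(v_i^a,u_j)\Bigr)\Bigr].$$
All $v^a$ agree on $R$. So only subspaces $K\supseteq\mathcal W_0\cap\mathcal R$ contribute, and $\mathcal W_0\cap\mathcal R$ has dimension $(p-1)r$. Write $\dim K=(p-1)r+e$. Density gives $|\theta_K|\le M^{-3e/4}$. We will also show
$$|\theta_K|\le b^2M^{-(\nu(\Gamma)-r)/4}.\tag{7}$$
The geometric mean of these bounds, with weights $2/3$ and $1/3$, is at most $b^2M^{-e/2-(\nu(\Gamma)-r)/12}$. Inserting it in (6) proves the lemma, since $b^4\le q^{8k^4}$.

To prove (7), use Möbius inversion to write the first indicator in $\theta_K$ as a combination of indicators $\mathbf 1\{w|_{K'}=0\}$, with absolute coefficient sum at most $b^2$. Each of these is an average of linear characters, which factor over $u,v^1,\dots,v^p$. Let $\Omega$ be the Gram matrix of the columns of $w$ under $\omega$. The second indicator is the average of $\psi(\langle\tau_0,\Omega\rangle)$ over the matrices $\tau_0\in\mathcal W_0\otimes\mathcal W_0$.

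It therefore suffices to bound the expectation of a linear character times $\psi(\langle\tau,\Omega\rangle)$. Here $\tau$ arises from $\tau_0$ by adding $C_{\Gamma_a}$ to block $(a,0)$ for each $a\ge1$. Put $B=\tau+\tau^T$. The block row sums and block column sums of $\tau_0$ vanish, so $\sum_{a'=0}^pB_{aa'}=C_{\Gamma_a}$ for $a\ge1$. Consequently
$$X:=\sum_{a\in I,\ a'\notin I}B_{aa'}=C_\Gamma+\sum_{a,a'\in I}B_{aa'}.$$
The last sum is symmetric, so $X+X^T=C_\Gamma+C_\Gamma^T$. Passing to $\mathbb F^k/R$ in both tensor factors lowers the rank by at most $2r$. By (4), the image of $X$ thus has rank at least $\nu(\Gamma)-r$.

Split $w$ into the independent maps $w'$, formed by the blocks in $I$, and $w''$, formed by all other blocks. Split $\mathcal R=\mathcal R'\oplus\mathcal R''$ accordingly. The terms of the phase involving both maps have coefficient matrix $(B_{aa'})_{a\in I,a'\notin I}$. Let $\rho$ be its rank modulo $\mathcal R'$ and $\mathcal R''$. Summing its blocks gives $X$, so $\rho\ge\nu(\Gamma)-r$.

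The maps are constant on $\mathcal R'$ and $\mathcal R''$, so terms involving these subspaces depend on only one map. Our expectation therefore has the form
$$\mathbb E\Bigl[\chi'(w')\chi''(w'')\,\psi\Bigl(\sum_{j=1}^\rho\omega(w'x_j,w''y_j)\Bigr)\Bigr],$$
where $|\chi'|=|\chi''|=1$, the $x_j$ are independent modulo $\mathcal R'$, and the $y_j$ are independent modulo $\mathcal R''$.

We finish with the standard inner product estimate [CG88]. By density, the distributions of $(w'x_j)_j$ and $(w''y_j)_j$ have point probabilities at most $M^{-3\rho/4}$. Their Euclidean norms are thus at most $M^{-3\rho/8}$, also after weighting by $\chi'$ and $\chi''$. The character matrix on $E^\rho\times E^\rho$ has operator norm $M^{\rho/2}$. The expectation has absolute value at most $M^{-\rho/4}$, which proves (7). ∎

**Theorem 4.8.** *Let $k\ge3$ and $\log m\ge10^5k^5$. Every relaxation implying all clique inequalities, even only up to $2^{-3k^4}$, has size at least $m^{k/100}$ for*

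1. *some graph with at most $m$ vertices and stability number $k$, and*
2. *some partitioned hypergraph with at most $m$ hyperarcs, packing number $2k$, and maximum part size at most $2^{101k^3}\log m$.*

*Proof.* Put $\eta=q^{-3k^2}=2^{-3k^4}$. Suppose that
$$1+\eta-|Q_\alpha\cap S(v)|=\sum_{l=1}^Nf_l(\alpha)g_l(v)\tag{8}$$
is a nonnegative factorization over all labels and isotropic tuples. We first prove
$$N\ge q^{-11k^4}M^{k/96}.\tag{9}$$
Discard zero terms and scale so that $\max g_l=1$. Then $f_l\le2$. Extend $g_l$ by zero to nonisotropic tuples, and put
$$F^*=\sum_l\mathbb E_\alpha\bigl[f_l(\alpha)F_{g_l,\alpha}\bigr].$$

*A lower bound on $\varphi(F^*)$.* For a uniform fitting pair $(\alpha,v)$, let $\pi(z)$ be the probability that $v$ is isotropic and $z(v,u)=z$. By (5),
$$F^*(z)=\bigl(\eta+\mathbf 1\{z\text{ has no winner}\}\bigr)\pi(z).$$
In particular, $\operatorname{win}(F^*)\le\eta$.

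In a uniform fitting pair, $L$ and $v$ are independent and uniform, and $u$ is uniform in $v+L^k$. Except with probability at most $q^{k-n}$, the $v_i$ are linearly independent modulo $L$. In that case the functionals $\omega(v_i,\cdot)$ are independent on $L$, so $z(v,u)$ is uniform given $L$ and $v$. Also, $v$ is isotropic with probability at least $q^{-c}$. Thus $\pi$ is within $q^{k-n}$ of a constant $\pi_0\ge(2q)^{-c}$.

The event that $i$ wins is the event of containing the full star directed away from $i$. This orientation is deficient because $k\ge3$. Lemma 4.2 now gives
$$\varphi(F^*)\ge(1+\eta)\pi_0-2q^{2k-n}\ge q^{-k^2}.\tag{10}$$

*One dense piece.* Let $g$ be $R$-dense with mean $1$ and $r=\dim R\le k/24$. Call $\alpha$ *exceptional* if the union of all $\Gamma$ with $|\widehat F_{g,\alpha}(\Gamma)|>\eta M^{r/2}$ contains a matching with at least $k/3$ edges.

For each edge of such a matching, select one of these graphs containing it. The symmetric difference of a uniformly random subfamily contains each matching edge with probability $1/2$. Hence some subfamily $\Gamma_1,\dots,\Gamma_t$, with $t\le k/2$, has a symmetric difference of matching number at least $k/6$. For this subfamily,
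$$1\le(\eta^2M^r)^{-t}\prod_{j=1}^t\widehat F_{g,\alpha}(\Gamma_j)^2.$$
There are at most $q^k$ such sequences. Apply Lemma 4.7 to $\Gamma_1,\dots,\Gamma_t,\Gamma_1,\dots,\Gamma_t,\emptyset$ with $I=[t]$. Since $(k/6-r)/12\ge k/96$, we obtain
$$\mathbb E_\alpha\bigl[\widehat F_{g,\alpha}(\emptyset)\mathbf 1\{\alpha\text{ exceptional}\}\bigr]\le q^k\eta^{-k}q^{8k^4}M^{-k/96}\le q^{10k^4}M^{-k/96}.\tag{11}$$

Define $\kappa_R(\alpha,v)=M^{r/2}\mathbf 1\{(v+u)(R)\subseteq L\}$. It has mean $1$ for independent uniform $\alpha$ and $v$. For fixed $\alpha$ it is constant on the support of $g$, and if it vanishes there then $F_{g,\alpha}=0$. So for nonexceptional $\alpha$, Lemma 4.3 gives
$$|\varphi(F_{g,\alpha})|\le q^k\Bigl(2\eta\,\mathbb E_v[g(v)\kappa_R(\alpha,v)]+\operatorname{win}(F_{g,\alpha})\Bigr).\tag{12}$$

*An upper bound on $\varphi(F^*)$.* Decompose each $g_l$ by Lemma 4.6. Apply (11) and (12) to the normalized pieces and scale back. For each $l$, the means of the pieces sum to at most $1$. We also have $|\varphi(F)|\le q^k\widehat F(\emptyset)$ for $F\ge0$. So the remainders and exceptional labels together contribute at most $4Nq^{k+10k^4}M^{-k/96}$.

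The second terms of (12) contribute at most $q^k\operatorname{win}(F^*)\le q^k\eta$. For the first terms, group the pieces by their subspace $R$, for which there are at most $q^{k^2}$ choices. By (8), $\sum_lf_l(\alpha)g_l(v)\le2$ for all pairs, whether they fit or not. These terms therefore contribute at most
$$2\eta q^k\sum_R\mathbb E_{\alpha,v}\Bigl[\kappa_R(\alpha,v)\sum_lf_l(\alpha)g_l(v)\Bigr]\le4\eta q^{k+k^2},$$
independently of $N$. Together with (10), this yields
$$q^{-k^2}\le5\eta q^{k+k^2}+4Nq^{k+10k^4}M^{-k/96}.$$
The first term on the right is at most $q^{-k^2}/2$, and (9) follows.

*The parameters.* Let $Y=\mathbb F^{100k}$ with a symplectic form $\Phi$, let $Z=\mathbb F$, and take the orthogonal sum $E=Y^s$. Choose the largest multiple $s$ of $k$ with $2kM^{1.01}\le m$. Then $s\ge k$ and $n=50ks\ge50k^2$. We have $G=G(k,s,\Phi)$, and Theorem 2.4 supplies a hypergraph with the stated parameters.

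By Lemma 2.1, a relaxation of size $N-1$ for either object, implying the clique inequalities up to $\eta$, gives (8). The maximality of $s$ gives $M^{1.01}\ge mq^{-102k^2}$. Hence (9) implies
$$N\ge m^{k/97}q^{-12k^4}\ge2m^{k/100},$$
where the last step uses $\log m\ge10^5k^5$. ∎
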